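\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textit{Proof:}}{\hfill$\square$\medskip}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\raut}{r_{\mathrm{aut}}}

\begin{document}

\title{The Network and the Loss Can Each Change the Speed of Bayesian Social Learning by a Factor Linear in the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We consider $n$ identical Bayesian agents who learn an unknown state from private i.i.d.\ samples and from the past decisions of their neighbors. Huang, Strack and Tamuz \cite{hst} asked how the equilibrium error exponent, or speed of learning, depends on the network and on the agents' utilities. We show that it can depend on each of them as strongly as possible, up to a constant factor. For every $n$, every discount factor and every $\eta>0$ we construct a problem with four states and finitely many full-support signals for which the following hold in every equilibrium. (A) On a path, agents learn at most $3+\eta$ times as fast as an isolated agent. (B) On a star or a complete graph, they learn at least $(1-\eta)(n+1)/2$ times as fast. (C) If one abstention action is added, they learn at least $(1-\eta)n$ times as fast on every strongly connected network, the path included. In any problem the speed-up lies between $1$ and $n$, so both gaps have the largest possible order. The cause of the slowdown is that an undecided agent can rationally take the same action as a fully informed one.
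\end{abstract}

\begin{IEEEkeywords}
social learning, distributed hypothesis testing, Bayesian agents, error exponents, network topology, abstention
\end{IEEEkeywords}

\section{Introduction}

Learners in a decentralized system often see each other's predictions but not each other's data. In the basic model of this situation, $n$ Bayesian agents try to identify one of finitely many hypotheses. In every round each agent draws a private sample, makes a decision, and shows that decision to her neighbors. The probability of a mistake falls exponentially in time, and its exponent is called the speed of learning.

An isolated agent learns at the Chernoff rate $\raut$, and $n$ agents who pool their samples learn at rate $n\raut$. Neither rate depends on the loss function. When only decisions are shared, the speed is bounded by a constant determined by the sample distributions. This was proved for myopic agents on the complete graph in \cite{hmst}, for all equilibria on strongly connected networks in \cite{hst}, and for the slowest agent under arbitrary strategies in \cite{brandl}.

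Huang, Strack and Tamuz \cite{hst} ask how the equilibrium speed depends on the parameters of the model, among them the structure of the network and the agents' utilities. The bounds just mentioned involve neither. A planner can even approach the bound of \cite{brandl} on every large strongly connected network, so the network is no obstacle to well-designed strategies. Recent work shows that equilibrium play on the complete graph beats $\raut$ for symmetric signals \cite{rospuskova,liu}, and finds its exact speed for symmetric binary signals \cite{liu}. We know of no earlier example with identical agents in which two strongly connected networks of the same size, or two loss functions, give different equilibrium speeds.

We give such examples, with gaps of order $n$. They rest on a feature that losses can have when there are several states: the action that is correct in state $x$ may also be the best \emph{compromise} between the other states. A neighbor who sees that action cannot tell certainty from indecision. On a path, three undecided agents can then sit between two informed ones and learn nothing more from either.

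\paragraph{Our Contributions}
We construct one learning problem within the model of \cite{hst} and prove three statements about all of its equilibria.
\begin{itemize}
\item On a path of any length, the speed is at most $(3+\eta)\raut$ (Theorem~\ref{thm:path}). This is the main result.
\item On the star and on the complete graph with $n\le N$ agents, the speed is at least $(1-\eta)\frac{n+1}{2}\raut$ (Theorem~\ref{thm:degree}). Two trees on the same $n$ agents can therefore differ in speed by a factor of about $n/6$.
\item After one abstention action is added, the speed is at least $(1-\eta)n\raut$ on every strongly connected network with $n\le N$ agents (Theorem~\ref{thm:abstain}). With the network and the signals fixed, the decision problem can therefore change the speed by a factor of about $n/3$.
\end{itemize}

\paragraph{Role of $N$}
The integer $N$ is arbitrary, but the signal distributions depend on it. This is necessary, since for fixed distributions the speed is bounded uniformly in $n$ \cite{hst}.

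\paragraph{Organization}
Section~\ref{sec:prelim} gives the model and the construction. Sections~\ref{sec:main} and~\ref{sec:abstain} state the theorems, and Section~\ref{sec:aux} states the lemmas. Sections~\ref{sec:compare}--\ref{sec:related} put the results in context. The Appendix contains the remaining proofs in full.

\section{Preliminaries}\label{sec:prelim}

\subsection{Repeated Learning on a Network}

A state $\theta$ is drawn uniformly from a finite set. We write $\PP_\theta$ for probability conditional on it. There is a finite set of actions and a loss $\ell(a,\theta)\ge0$. In state $\theta$ exactly one action $a_\theta$ has loss zero, and the actions $a_\theta$ are distinct.

In round $t=1,2,\dots$ each agent $i\in\{1,\dots,n\}$ receives a signal from a finite alphabet. Given $\theta$, all signals are independent with a common law $\mu_\theta$ of full support. The agent then picks an action $A^i_t$, possibly at random. She knows her own signals, her own past actions, and the past actions of the agents she observes, who are called her neighbors. Losses are not observed. A network is strongly connected if a chain of observations leads from every agent to every other. On the \emph{path}, agent $i$ observes $i-1$ and $i+1$ when they exist.

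A \emph{record} of agent $i$ at time $t$ lists her signals and actions in rounds up to $t$ and her neighbors' actions in rounds up to $t-1$. Its \emph{likelihood vector} is $\pi_\theta=\PP_\theta(\text{record})$. This vector is proportional to her posterior when she chooses $A^i_t$. We write $\ell(a,\pi)=\sum_\theta\pi_\theta\ell(a,\theta)$. Only records of positive probability are considered.

\subsection{Equilibrium and Speed of Learning}

Agent $i$ minimizes $\sum_t\delta^{t-1}\mathbb{E}\,\ell(A^i_t,\theta)$. For $\delta\in(0,1)$, an equilibrium means a Nash equilibrium. For $\delta=0$ it means that each action minimizes the current conditional expected loss, with arbitrary tie-breaking. Equilibria exist \cite{hst}. The \emph{speed} of agent $i$ is
\[
\liminf_{t\to\infty}-\frac1t\log\PP(A^i_t\ne a_\theta).
\]
By Chernoff's theorem \cite{cover}, the optimal speed in isolation is
\begin{equation}\label{eq:raut}
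\raut=\min_{\theta\ne\theta'}\max_{0\le\beta\le1}-\log\sum_s\mu_\theta(s)^\beta\mu_{\theta'}(s)^{1-\beta}.
\end{equation}
With pooled signals it is $n\raut$. Together with Lemma~\ref{lem:myopic}(b) below, this places every equilibrium speed in $[\raut,n\raut]$.

\subsection{The Learning Problem}\label{sec:problem}

Fix $\delta_0\in[0,1)$, $\eta\in(0,1)$ and an integer $N\ge2$. Put
\begin{gather*}
\kappa=\frac1{1-\delta_0},\quad \Lambda=100\kappa^2,\quad \alpha=\Lambda z,\quad \lambda=\alpha z^2,\\
p=13\alpha,\qquad K=\lceil 2/z\rceil,\qquad \Gamma=\kappa\Lambda^2z^{-4}.
\end{gather*}
There are two small parameters. First $z\le\Lambda^{-3}$ is chosen small in terms of $\kappa$ and $\eta$. Then $\varepsilon>0$ is chosen small in terms of $\kappa,\eta,z$ and $N$. \emph{Constants in $O(\cdot)$ depend on $\kappa$ only.}

The states are $\mathbb{Z}_4=\{0,1,2,3\}$. Expressions such as $x-1$ for a state are read modulo $4$.

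\paragraph{Actions}
Let $(w_1,w_2,w_3)=(1,1/z,\Lambda)$. There are $16$ actions, namely $a_x$ and $b_{x,j}$ for $x\in\mathbb{Z}_4$ and $j\in\{1,2,3\}$. For $j,l\in\{1,2,3\}$ with $l\ne j$, set
\begin{align*}
\ell(a_x,x)&=0, & \ell(a_x,x-j)&=w_j,\\
\ell(b_{x,j},x)&=z^3, & \ell(b_{x,j},x-j)&=\Lambda^2w_j,\\
&& \ell(b_{x,j},x-l)&=w_l/(2\kappa).
\end{align*}
Note that $\Gamma$ is $\kappa$ times the ratio of the largest loss to the smallest positive loss.

\paragraph{Signals}
For each $x$ there are five \emph{types} of signal, with the following probabilities.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Type & $\theta=x$ & $x-1$ & $x-2$ & $x-3$\\
\midrule
$\mathsf{first}_x$ & $0$ & $\alpha$ & $\alpha z$ & $z$\\
$\mathsf{middle}_x$ & $0$ & $\alpha$ & $z$ & $z$\\
$\mathsf{left}_x$ & $0$ & $\alpha$ & $\alpha z$ & $\lambda$\\
$\mathsf{right}_x$ & $0$ & $\lambda$ & $z^2$ & $z$\\
$\mathsf{strong}_x$ & $q_x$ & $0$ & $0$ & $0$\\
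\bottomrule
\end{tabular}
\end{center}
We now remove the zeros. Each type is split into $K$ signals, called its copies $k=1,\dots,K$. A nonzero entry is divided equally among the copies. A zero entry in state $\theta\in\{0,1,2,3\}$ is replaced, for copy $k$, by $\varepsilon^{k(\theta+1)}$ in the first four rows and by $\varepsilon^{5K+k(\theta+1)}$ in the last row. Exponents are computed in the integers. Finally, $q_x$ is the number that gives $\mu_x$ total mass one.

Signals in the first four rows are \emph{$x$-script} signals, and those in the last row are \emph{$x$-strong}. From now on, ``equilibrium'' refers to an arbitrary discount factor $\delta\le\delta_0$.

\section{Main Results}\label{sec:main}

\subsection{Setting A: The Path}

Slow learning on the path comes from one pattern of play.

\begin{definition}[Colors and Scripts]\label{def:script}
Agent $i$ has \emph{color} $x=i\bmod4$. She \emph{holds through $t$} if she plays $a_x$ in all rounds up to $t$. She \emph{follows her script} if her first signal has type $\mathsf{first}_x$ and her later signals have type $\mathsf{left}_x$ if $i=1$, type $\mathsf{right}_x$ if $i=n$, and type $\mathsf{middle}_x$ otherwise.
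\end{definition}

In state $\theta$, an agent of color $\theta$ typically holds because she knows the state. Between two consecutive such agents there are three others. They all follow their scripts with probability $\lambda$ per round after the first. We will show that they then hold as well, although all three are wrong.

\begin{theorem}\label{thm:path}
Consider the problem of Section~\ref{sec:problem} on a path with any number $n\ge2$ of agents. In every equilibrium, for all $i$ and $t$,
\[
\PP(A^i_t\ne a_\theta)\ge z\lambda^{t-1}/16 .
\]
In particular, every agent has speed at most $(3+\eta)\raut$.
\end{theorem}

\begin{remark}
Scripts are events, not instructions. All agents have the same signal law and the same loss, and colors appear only in the analysis. The theorem does not rely on any choice of tie-breaking or of equilibrium.
\end{remark}

\subsection{Setting B: Networks with a Large Neighborhood}

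One agent with many neighbors is enough to remove the obstruction.

\begin{theorem}\label{thm:degree}
Consider the same problem on a strongly connected network in which some agent observes $\Delta\ge1$ others. In every equilibrium, every agent has speed at least
\[
(1-\eta)\min\{N,\,1+\lceil\Delta/2\rceil\}\,\raut .
\]
\end{theorem}

\begin{remark}
The star and the complete graph have $\Delta=n-1$. Take $N=n$. Then every equilibrium on either of them is faster than every equilibrium on the path, by a factor of at least $(1-\eta)(n+1)/(6+2\eta)$. No problem allows a factor above $n$.
\end{remark}

\section{Setting C: Adding an Abstention Action}\label{sec:abstain}

Keep the states, the signals and the $16$ actions. Add one action with loss $1/(2\kappa)$ in every state. This is the reject option of statistical classification \cite{chow}. An undecided agent now prefers it to any action $a_x$.

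\begin{theorem}\label{thm:abstain}
Consider the problem with abstention on any strongly connected network with $n$ agents. In every equilibrium, every agent has speed at least $(1-\eta)\min\{N,n\}\,\raut$.
\end{theorem}

\begin{remark}
Abstaining counts as a mistake in the definition of speed, and it changes neither $\raut$ nor the pooled rate. On the path with $n=N$ agents it nevertheless raises the speed by a factor of at least $(1-\eta)n/(3+\eta)$.
\end{remark}

\section{Auxiliary Results and Proof Sketches}\label{sec:aux}

\subsection{Equilibrium Play and Signals}

The first lemma is all that we use about equilibrium. It is a quantitative form of the observation in \cite{hst} that sufficiently confident agents act myopically. It holds with or without abstention.

\begin{lemma}[Near-Myopic Play]\label{lem:myopic}
In equilibrium, if a record has likelihood vector $\pi$ and last action $a$, then
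\begin{equation}\label{eq:myopic}
\ell(a,\pi)\le\kappa\,\ell(a',\pi)\quad\text{for every action }a'.
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] If $a\ne a_\theta$, then $\pi_\theta\le\Gamma\sum_{\theta'\ne\theta}\pi_{\theta'}$.
\item[(b)] An agent's probability of a mistake in round $t$ is at most $\Gamma$ times that of any rule based on her information.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\delta=0$, \eqref{eq:myopic} holds by definition. For $\delta>0$, let the agent deviate as follows: when she is about to complete this record by playing $a$, she plays $a'$ from then on forever. Up to a common positive factor, the discounted loss incurred on this event from that round on changes from at least $\ell(a,\pi)$ to $\ell(a',\pi)/(1-\delta)$. This gives \eqref{eq:myopic}. For (a), take $a'=a_\theta$. For (b), take the action of the rule and sum over records.
\end{proof}

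\begin{lemma}[Signals]\label{lem:signals}
Let $\theta\ne x$.
\begin{enumerate}
\item[(a)] $\mu_x(\text{not $x$-strong})\le p$ and $\mu_\theta(\text{$x$-strong})\le\varepsilon$.
\item[(b)] $\log\frac1{2p}\le\raut\le\log\frac1z$.
\item[(c)] If $s'$ is $x$-strong and $s$ is not, then
\[
\frac{\mu_\theta(s')}{\mu_x(s')}\le\frac1{2\Gamma}\cdot\frac{\mu_\theta(s)}{\mu_x(s)} .
\]
\end{enumerate}
\end{lemma}

\subsection{Compromise Actions}

For a color $x$ and a positive vector $\pi$, put
\[
u_j=w_j\pi_{x-j},\qquad U=u_1+u_2+u_3=\ell(a_x,\pi).
\]
Call $\pi$, or a record with this likelihood vector, \emph{torn} if $\min_ju_j\ge U/\Lambda^3$. The next lemma says that an agent who plays $a_x$ is either torn or nearly sure of $x$.

\begin{lemma}[Compromise]\label{lem:compromise}
In the problem without abstention, consider a record with likelihood vector $\pi$.
\begin{enumerate}
\item[(a)] Suppose $(\pi_{x-1},\pi_{x-2},\pi_{x-3})$ is coordinatewise within a factor $4$ of a positive multiple of $(V,\Lambda z,1)$, where $V\in\{\Lambda,\Lambda^2\}$. Then the last action is $a_x$.
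\item[(b)] If the last action is $a_x$ and the record is not torn, then $U\le4\kappa z^3\pi_x$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Staying Torn]\label{lem:torn}
Fix $x$ and any positive vector $\pi$. The set of signals $s$ for which $(\pi_\theta\mu_\theta(s))_\theta$ is torn has probability at most $\alpha$ under $\mu_{x-1}$, and at most $z$ under $\mu_{x+1}$.
\end{lemma}

The bounds $\alpha$ and $z$ equal the probabilities of a script signal, with no error term. This matters because the lemma is applied once in every round.

\subsection{Decoupling the Path}

We use the dynamic cavity decomposition of Kanoria and Tamuz \cite{kanoria}. Fix an equilibrium. For $2\le i\le n$, run agents $i,\dots,n$ with their equilibrium strategies, and replace agent $i-1$ by a dummy who always holds. Let $R_i^t(\theta)$ be the probability in state $\theta$ that $i$ holds through $t$. For $1\le i\le n-1$, define $L_i^t(\theta)$ in the same way from agents $1,\dots,i$, with a dummy in place of $i+1$. We call these numbers \emph{messages}. They equal $1$ at $t=0$, and we set $L_0^t=R_{n+1}^t=1$.

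For $\theta$ different from the color of $i$, let $G_i^t(\theta)$ be the probability that $i$ follows her script for $t$ rounds. Define \emph{ideal messages} by
\begin{equation}\label{eq:ideal}
\bar L_i^t=G_i^t\,\bar L_{i-1}^{t-1},\qquad \bar R_i^t=G_i^t\,\bar R_{i+1}^{t-1}
\end{equation}
at such $\theta$. They equal $1$ when $\theta$ is the color of $i$, and they have the same boundary values as the messages. Put $m_t=z\lambda^{t-1}$.

\begin{lemma}[Ideal Messages]\label{lem:ideal}
Let $t\ge1$ and let $i$ have color $x$. Let $V=\Lambda$ if $t=1$ or $i=n$, and $V=\Lambda^2$ otherwise. At the states $(x-1,x-2,x-3)$,
\begin{align}
\bar L_i^t&=(\alpha^t,\ (\alpha z)^t,\ m_t) &&(i<n),\nonumber\\
\bar R_i^t&=(Vm_t,\ \Lambda z^{2t},\ z^t) &&(i>1),\nonumber\\
\bar L_{i-1}^{t-1}G_i^t\bar R_{i+1}^{t-1}&=m_t\,(V,\ \Lambda z,\ 1) &&(\text{all }i).\label{eq:belief}
\end{align}
\end{lemma}

\begin{lemma}[Stability]\label{lem:stable}
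In the problem without abstention, each message is within a factor $2$ of the corresponding ideal message, for all $i$, $t$ and $\theta$.
\end{lemma}

\subsection{Informed Agents}

Put $\rho=z^{1-\eta}$. Let $Y^i_t(y)$ be the event that at least $\eta t/2$ of the first $t$ signals of agent $i$ are $y$-strong.

\begin{lemma}[Informed Agents]\label{lem:informed}
With or without abstention, for $y\ne\theta$ and $t'\ge t$,
\begin{gather*}
\PP_\theta(Y^i_t(\theta)^c)\le\rho^t,\qquad \PP_\theta(Y^i_t(y))\le z^{Nt},\\
\PP_\theta(Y^i_t(\theta),\ A^i_{t'}\ne a_\theta)\le3\Gamma z^{Nt}.
\end{gather*}
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:signals}(a) and a union bound over subsets of rounds. The first probability is at most $(2p^{1-\eta/2})^t$, which is at most $\rho^t$ for small $z$. The second is at most $(2\varepsilon^{\eta/2})^t$, which is at most $z^{Nt}$ for small $\varepsilon$. The third bound follows from the second and Lemma~\ref{lem:myopic}(a), summed over records.
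\end{proof}

Write $e_t=\sum_i\sum_\theta\PP_\theta(A^i_t\ne a_\theta)$.

\begin{lemma}[Lasting Disagreement]\label{lem:disagree}
Consider the problem with abstention. Suppose $k$ observes $j$. Let $F$ be the event that $k$ plays $a_x$ in all rounds $t_0,\dots,t_0+m$ and that $A^j_r\ne a_x$, where $r<t_0+m$ is fixed. Then for $\theta\ne x$,
\[
\PP_\theta(F)\le z^{Nm}e_{t_0}+2^{-m}e_r .
\]
\end{lemma}

\subsection{Proof Sketch for Theorem~\ref{thm:path}}

If the messages are close to ideal, then \eqref{eq:belief} and Lemma~\ref{lem:compromise}(a) force an agent who follows her script to hold for as long as her neighbors do. The difficulty is that an agent may also hold for other reasons, such as misleading signals or complicated play further along the path. If these explanations decayed even slightly more slowly than the script, they would eventually dominate the messages.

We bound them without describing the play. Consider $R_i^t$ in state $x+1$, where the right neighbor is correct to hold. There the script alone contributes $(1-O(\sqrt z))z^t$. By Lemma~\ref{lem:torn}, all explanations together contribute at most $(1+O(\sqrt z))z^t$. So the other explanations are negligible in this one state. A torn record has comparable values of $u_1,u_2,u_3$, and this carries the conclusion over to the other two states.

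\section{Comparison of the Three Settings}\label{sec:compare}

In all three settings, keeping one agent uninformed costs about $\raut$ in the exponent. The speed thus counts how many agents must be uninformed for a mistake to persist. On the path, three suffice. On the star, the center can take a majority vote, so about half of all agents are needed. With abstention, an agent plays $a_x$ only when she believes in $x$. A lasting mistake of this kind must then be shared by her neighbors, and so by the whole network.

In units of $\raut$, and up to factors that tend to $1$ with $\eta$, the speeds for $3\le n\le N$ lie in $[2,3]$ on the path and in $[(n+1)/2,n]$ on the star. With abstention the speed is $n$.

\section{Discussion}\label{sec:discussion}

\subsection{The Role of Delay}

Three Bayesian agents with a common prior can keep disagreeing here because their information about one another is old. News from distance $d$ takes $d$ rounds to arrive. An agent therefore finds it likelier that she is at an end of the uninformed block than in its middle, since less is required of the distant members. This is the source of the small middle entry $\Lambda z$ in \eqref{eq:belief} for $t\ge2$. The signals $\mathsf{left}_x$ and $\mathsf{right}_x$ give an agent at an end of the path the evidence that a missing neighbor would have supplied.

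\subsection{Robustness}

The theorems hold for all strategies that satisfy \eqref{eq:myopic}. They therefore allow different discount factors for different agents. They also tolerate changes to the prior and the loss. If each product of a prior weight and a loss changes by a factor in $[1/c,c]$, then \eqref{eq:myopic} holds for the original problem with constant $c^2/(1-\delta)$. It suffices to take $\kappa$ at least this large.

\subsection{Limitations}

These are worst-case results. The parameters $z$ and $\varepsilon$ are very small, and the alphabet has $20K$ signals. The proof uses exact identities among the script probabilities, and we do not claim that Theorem~\ref{thm:path} survives arbitrary perturbations of the signal law.

\section{Related Work}\label{sec:related}

\paragraph{Repeated Bayesian Learning}
The model is that of \cite{hst}, which extends the two-state, myopic, complete-graph model of \cite{hmst}. Brandl \cite{brandl} bounds the speed under all strategies and approaches the bound by design in large networks. The rule used in our proof of Theorem~\ref{thm:degree} (trust decisive private data, and otherwise follow the majority) is adapted from his construction. The imitation step in that proof is standard \cite{gale,hst}. Rospuskova \cite{rospuskova} and Liu \cite{liu} prove that equilibrium play on the complete graph improves on isolation in symmetric models. Liu also shows that, for symmetric binary signals, no network does better than the complete graph for all agents. Theorems~\ref{thm:path} and~\ref{thm:degree} show how much worse a connected network can be once there are more states.

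\paragraph{Other Network Effects}
When each agent receives only one signal, the topology affects whether a large group learns the state \cite{mst}. When each agent acts only once, it affects how many signals are aggregated \cite{dasaratha}. In our setting every agent learns the state on her own, and the network affects the exponent.

\paragraph{Distributed Hypothesis Testing}
Another line of work prescribes rules by which agents exchange and combine beliefs \cite{molavi,lalitha}. For the rule of \cite{lalitha}, wrong hypotheses are rejected at a rate given by a centrality-weighted average of the agents' divergences. For identical agents, that rate is the same on all strongly connected networks.

\section{Conclusion}

For identical Bayesian agents with bounded independent signals, the largest possible effect of the network on the equilibrium speed of learning is a factor of order $n$. The same is true of the decision problem. Both statements hold for every discount factor. It remains open whether the constant $3$ can be lowered, whether three states suffice, and whether every network of bounded degree admits a similar slowdown.

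\appendices

\section{Proof of Lemma~\ref{lem:signals} (Signals)}

\begin{proof}
\textbf{(a)} In state $x$, twelve script types have nonzero entries, each at most $\alpha$. The replaced zeros sum to at most $20K\varepsilon\le\alpha$. This gives the first bound. The second probability is at most $K\varepsilon^{5K}\le\varepsilon$.

\textbf{(b)} For the pair of states $x\pm1$, the type $\mathsf{middle}_x$ contributes at least $z$ to the sum in \eqref{eq:raut}, for every $\beta$. This gives the upper bound. For the lower bound take $\beta=1/2$. Split the alphabet into $\theta$-strong signals, $\theta'$-strong signals and the rest. By Cauchy--Schwarz and (a), the sum is at most $2\sqrt\varepsilon+p\le2p$.

\textbf{(c)} The left side is at most $2K\varepsilon^{5K}$, so it suffices to show that $\mu_\theta(s)/\mu_x(s)\ge\varepsilon^{4K}$. If $s$ is a script signal, then already $\mu_\theta(s)\ge\varepsilon^{4K}$. If $s$ is $\theta$-strong, the ratio exceeds $1$. If $s$ is strong for a third state, the factors $\varepsilon^{5K}$ cancel and the ratio is at least $\varepsilon^{3K}$.
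\end{proof}

\section{Proof of Lemma~\ref{lem:compromise} (Compromise)}

\begin{proof}
\textbf{(a)} Rescale $\pi$ so that the multiple is $1$. Then $(u_1,u_2,u_3)$ is within a factor $4$ of $(V,\Lambda,\Lambda)$, so $\ell(a_x,\pi)\le12V$. Keeping a single state in each sum gives
\begin{align*}
\ell(a_{x+2},\pi)&\ge\Lambda\pi_{x-1}\ge\Lambda V/4,\\
\ell(a_{x+1},\pi)&\ge\pi_{x-1}/z\ge V/(4z),\\
\ell(a_{x-1},\pi)&\ge\pi_{x-3}/z\ge1/(4z),\\
\ell(b_{x,j},\pi)&\ge\Lambda^2u_j\ge\Lambda^3/4 .
\end{align*}
Since $z\le\Lambda^{-3}$ and $V\le\Lambda^2$, each of these is at least $\Lambda V/4=25\kappa^2V$. For $y\ne x$ we have $\ell(b_{y,j},\pi)\ge\ell(a_y,\pi)/(2\kappa)\ge12.5\kappa V$. So every action other than $a_x$ violates \eqref{eq:myopic}.

\textbf{(b)} Choose $j$ with $u_j<U/\Lambda^3$. Applying \eqref{eq:myopic} with $a'=b_{x,j}$ gives
\[
U\le\frac U2+\kappa\Lambda^2u_j+\kappa z^3\pi_x\le\frac{3U}4+\kappa z^3\pi_x ,
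\]
which is the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem: torn} (Staying Torn)}\label{lem: torn}

\begin{proof}
Let $\mathcal T$ be the set of signals in Lemma~\ref{lem:torn}. In a torn vector, all ratios $u_j/u_l$ lie in $[\Lambda^{-3},\Lambda^3]$. So if $s,s'\in\mathcal T$, then $\mu_\theta(s)/\mu_\theta(s')$ varies by a factor of at most $\Lambda^6$ over the three states $\theta\ne x$. This excludes three kinds of pairs.

\emph{Two $x$-script signals of different types.} The four types have $z$-exponents $(1,2,1)$, $(1,1,1)$, $(1,2,3)$ and $(3,2,1)$. No two of these differ by a constant vector. For small $z$, the ratio varies by more than $\Lambda^6$.

\emph{An $x$-script signal and a signal that is not $x$-script.} On the three states, the first has $\varepsilon$-exponents $(0,0,0)$. The second has at least one replaced zero there, and its replaced zeros have distinct positive exponents. Its exponent vector is therefore not constant. For small $\varepsilon$, the ratio again varies by more than $\Lambda^6$.

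\emph{Two copies $k\ne k'$ of a type that is not $x$-script.} Their $\varepsilon$-exponents differ by $(k-k')(\theta+1)$ at replaced zeros and by $0$ elsewhere. This difference is not constant on the three states, so the same conclusion holds.

Two cases remain. If $\mathcal T$ consists of copies of a single $x$-script type, the table gives probability at most $\alpha$ in state $x-1$ and at most $z$ in state $x-3=x+1$. Otherwise $\mathcal T$ contains at most one copy of each type. Its probability in any state is then at most $1/K+20\varepsilon\le z\le\alpha$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ideal} (Ideal Messages)}

\begin{proof}
At the states $(x-1,x-2,x-3)$, the table gives
\[
G_i^t=\begin{cases}
(\alpha^t,\ (\alpha z)^t,\ m_t), & i=1,\\
(\alpha^t,\ \alpha z^t,\ z^t), & 1<i<n,\\
(\Lambda m_t,\ \Lambda z^{2t},\ z^t), & i=n.
\end{cases}
\]
For $t=1$ each line equals $z(\Lambda,\Lambda z,1)$, and all claims follow.

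Let $t\ge2$ and use induction. Agents $i-1$ and $i+1$, when they exist, have colors $x-1$ and $x+1$. At the same three states, their ideal messages are therefore
\begin{align*}
\bar L_{i-1}^{t-1}&=(1,\ \alpha^{t-1},\ (\alpha z)^{t-1}),\\
\bar R_{i+1}^{t-1}&=(\Lambda z^{2t-2},\ z^{t-1},\ 1).
\end{align*}
Multiply these by $G_i^t$ coordinatewise, using $m_t=\alpha^{t-1}z^{2t-1}$ and $\alpha=\Lambda z$. This gives the three formulas.
\end{proof}

\section{Proof of Lemma~\ref{lem:stable} (Stability)}

\begin{proof}
The claim is trivial at time $0$. Assume it at all times before $t$. We show that all messages at times $s\le t$ are ideal up to a factor $1+O(\sqrt z)$. The implied constant depends only on $\kappa$, so this closes the induction for small $z$. Throughout, $1\le s\le t$ and agent $i$ has color $x$.

\textbf{Step 1: scripts lead to holding.}
In a given state, the probability of a complete history is a product of one factor per agent. The factor of agent $k$ involves only her signals and the actions of $k-1$, $k$ and $k+1$. Once the actions of $i$ are fixed, sums over the two sides of $i$ therefore separate.

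Consider a record at time $s$ in which $i$ has followed her script, and she and her neighbors have held through $s-1$. On the states $\theta\ne x$, its likelihood vector is proportional to $L_{i-1}^{s-1}G_i^sR_{i+1}^{s-1}$. By the induction hypothesis, \eqref{eq:belief} and Lemma~\ref{lem:compromise}(a), its last action is $a_x$. Let $C_s$ be the set of these records. Applying this observation in rounds $1,\dots,s$ yields
\begin{equation}\label{eq:clean}
\PP_\theta(C_s)=L_{i-1}^{s-1}(\theta)\,G_i^s(\theta)\,R_{i+1}^{s-1}(\theta)\qquad(\theta\ne x).
\end{equation}

\textbf{Step 2: notation for one message.}
We treat $R_i^s$ and $L_i^s$ together, with the following notation.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Message $M_s$ & $\omega_s$ & $\nu_s$ & $\phi$ & $g$\\
\midrule
$R_i^s$ & $L_{i-1}^{s-1}$ & $R_{i+1}^{s-1}$ & $x+1$ & $z$\\
$L_i^s$ & $R_{i+1}^{s-1}$ & $L_{i-1}^{s-1}$ & $x-1$ & $\alpha$\\
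\bottomrule
\end{tabular}
\end{center}
Here $\omega_s$ comes from the neighbor who is replaced by the dummy. The factor $\nu_s$ comes from the other neighbor, who has color $\phi$ if she exists. Let $\QQ_\theta$ be the law of the system with the dummy.

Let $F$ be a set of records of $i$ at time $s$ in which she and the replaced neighbor have held through $s-1$. The separation in Step~1 gives
\begin{equation}\label{eq:factor}
\PP_\theta(F)=\omega_s(\theta)\,\QQ_\theta(F).
\end{equation}
Since $\omega_s>0$, any such record that is possible with the dummy is also possible in equilibrium. By \eqref{eq:clean}, $\QQ_\theta(C_s)=G_i^s(\theta)\nu_s(\theta)$ for $\theta\ne x$.

By Lemma~\ref{lem:ideal}, the ideal value of $\omega_s(x)$ is $1$ for $s=1$, and it lies in $[m_{s-1},\Lambda^2m_{s-1}]$ for $s\ge2$. The ideal value of $\omega_s(\phi)g^s$ lies in $[m_s,\Lambda^2m_s]$. The induction hypothesis thus gives
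\begin{gather}
m_s/2\le\omega_s(x)\le O(z^{-3})\,m_s,\label{eq:own}\\
m_s/2\le\omega_s(\phi)\,g^s\le2\Lambda^2m_s.\label{eq:free}
\end{gather}

Let $H_s$ be the set of records at time $s$ in which $i$ has held through $s$ and the replaced neighbor has held through $s-1$. Then $M_s(\theta)=\QQ_\theta(H_s)$ and $C_s\subseteq H_s$. Let $I_s$ be the event that at least half of the first $s$ signals of $i$ are $x$-strong. Put $\sigma=2\sqrt p=O(\sqrt z)$. By Lemma~\ref{lem:signals}(a),
\begin{equation}\label{eq:half}
\PP_x(I_s^c)\le\sigma^s,\qquad \PP_\theta(I_s)\le(2\sqrt\varepsilon)^s\quad(\theta\ne x).
\end{equation}
The same bounds hold under $\QQ$.

\textbf{Step 3: the agent's own state.}
Let $F_s$ be the set of records at time $s$ in $I_s$ in which $i$ and the replaced neighbor have held through $s-1$, but $A^i_s\ne a_x$. Lemma~\ref{lem:myopic}(a) and \eqref{eq:half} give $\PP_x(F_s)\le3\Gamma(2\sqrt\varepsilon)^s$. By \eqref{eq:factor}, \eqref{eq:own} and $m_s\ge\lambda^s$,
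\[
\QQ_x(F_s)\le6\Gamma(2\sqrt\varepsilon/\lambda)^s\le\sigma^s
\]
for small $\varepsilon$. Summing over the first round in which $i$ fails to hold,
\begin{equation}\label{eq:barrier}
1-M_s(x)\le\sum_{r=1}^s\big(\QQ_x(I_r^c)+\QQ_x(F_r)\big)=O(\sqrt z).
\end{equation}
This bound holds for every agent and for both of her messages.

\textbf{Step 4: records that are not torn.}
For an event $F$, put $u_j(F)=w_j\PP_{x-j}(F)$ and $U(F)=\sum_ju_j(F)$. Let $B_s$ be the set of records in $H_s$ that are not torn. By Lemma~\ref{lem:compromise}(b), \eqref{eq:factor}, \eqref{eq:half} and \eqref{eq:own},
\begin{align}
U(B_s)&\le4\kappa z^3\,\PP_x(B_s\cap I_s^c)+U(I_s)\nonumber\\
&\le4\kappa z^3\omega_s(x)\sigma^s+(3/z)(2\sqrt\varepsilon)^s\nonumber\\
&=O(\sigma^s)\,m_s .\label{eq:nottorn}
\end{align}
The last step holds uniformly in $s$ for small $\varepsilon$, because $m_s\ge\lambda^s$.

\textbf{Step 5: the state $\phi$.}
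Condition on everything $i$ has seen before her signal in round $s$. That signal is a fresh draw from $\mu_\phi$. By Lemma~\ref{lem:torn}, it produces a torn record with probability at most $g$. Hence
\[
M_s(\phi)\le g\,M_{s-1}(\phi)+\QQ_\phi(B_s).
\]
All weights $w_j$ are at least $1$. So \eqref{eq:factor}, \eqref{eq:nottorn} and \eqref{eq:free} give $\QQ_\phi(B_s)=O(\sigma^s)g^s$. Dividing by $g^s$ and summing the geometric series,
\[
M_s(\phi)\le(1+O(\sqrt z))\,g^s .
\]

We also have $G_i^s(\phi)=g^s$. Indeed, $R_i^s$ is defined only for $i>1$, and the scripts of these agents have probability $z$ per round in state $x+1$. Likewise $L_i^s$ is defined only for $i<n$, and those scripts have probability $\alpha$ per round in state $x-1$. Moreover $\nu_s(\phi)\ge1-O(\sqrt z)$, by \eqref{eq:barrier} for the other neighbor or by the boundary values. Thus $\QQ_\phi(C_s)\ge(1-O(\sqrt z))g^s$. Subtracting, and using \eqref{eq:factor} and \eqref{eq:free},
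\begin{equation}\label{eq:rest}
\PP_\phi(H_s\setminus C_s)=O(\sqrt z)\,m_s .
\end{equation}

\textbf{Step 6: all states other than $x$.}
The weight of state $\phi$ is $1$ or $\Lambda$, so every torn record satisfies $U\le\Lambda^4\pi_\phi$. By \eqref{eq:rest} and \eqref{eq:nottorn},
\begin{align*}
U(H_s\setminus C_s)&\le\Lambda^4\,\PP_\phi(H_s\setminus C_s)+U(B_s)\\
&=O(\sqrt z)\,m_s .
\end{align*}
On the other hand, \eqref{eq:clean}, \eqref{eq:belief} and the induction hypothesis give $u_j(C_s)\ge\Lambda m_s/4$ for each $j$. Hence $u_j(H_s)/u_j(C_s)=1+O(\sqrt z)$. By \eqref{eq:factor}, this says
\begin{equation}\label{eq:recursion}
M_s(\theta)=(1+O(\sqrt z))\,G_i^s(\theta)\,\nu_s(\theta)\qquad(\theta\ne x).
\end{equation}

\textbf{Step 7: errors do not accumulate.}
Equation \eqref{eq:recursion} is the ideal recursion \eqref{eq:ideal} up to a factor $1+O(\sqrt z)$. Fix $\theta$ and iterate it along the path. After at most three steps we reach a boundary value, which is exact, or an agent of color $\theta$, to whom \eqref{eq:barrier} applies. So every message at a time $s\le t$ is ideal up to a factor $1+O(\sqrt z)$.
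\end{proof}

\section{Proof of Theorem~\ref{thm:path}}

\begin{proof}
By Lemma~\ref{lem:stable}, identity \eqref{eq:clean} holds at all times. Together with \eqref{eq:belief}, it gives $\PP_{x+1}(C_t)\ge m_t/4$ for an agent of color $x$. On $C_t$ she plays $a_x$, which is a mistake in state $x+1$. That state has prior probability $1/4$, so her probability of a mistake is at least $m_t/16$.

Her speed is therefore at most $\log(1/\lambda)\le3\log(1/z)$. By Lemma~\ref{lem:signals}(b), $\raut\ge\log(1/z)-\log(26\Lambda)$. The speed is thus at most $(3+\eta)\raut$ for small $z$.
\end{proof}

\section{Proof of Theorem~\ref{thm:degree}}

\begin{proof}
Let $i$ observe $\Delta$ other agents, and consider the following rule for round $t+1$. If $Y^i_t(y)$ holds for some $y$, play $a_y$ for the least such $y$. Otherwise play a most frequent action of the neighbors in round $t$.

Fix $\theta$. By Lemma~\ref{lem:informed}, two things hold outside an event of probability $(3+3\Gamma\Delta)z^{Nt}$. First, $Y^i_t(y)$ fails for all $y\ne\theta$. Second, each neighbor $j$ for whom $Y^j_t(\theta)$ holds is correct in round $t$. The rule can then err only if $Y^j_t(\theta)$ fails for $j=i$ and for at least $\lceil\Delta/2\rceil$ neighbors. These failures are independent, so the rule errs with probability at most
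\[
2^\Delta\rho^{(1+\lceil\Delta/2\rceil)t}+(3+3\Gamma\Delta)z^{Nt}.
\]
Since $z\le\rho$ and $\log(1/\rho)\ge(1-\eta)\raut$, Lemma~\ref{lem:myopic}(b) gives the claimed speed for $i$.

Any agent can copy a neighbor's last action. By Lemma~\ref{lem:myopic}(b), her speed is therefore at least that of each neighbor. Strong connectivity extends the bound to all agents.
\end{proof}

\section{Proof of Lemma~\ref{lem:disagree} (Lasting Disagreement)}

\begin{proof}
Apply \eqref{eq:myopic} with the abstention action. Since all $w_j\ge1$, every record with last action $a_x$ satisfies
\begin{equation}\label{eq:believe}
\sum_{\theta'\ne x}\pi_{\theta'}\le\pi_x .
\end{equation}
Let $J$ be the set of rounds among $t_0+1,\dots,t_0+m$ in which the signal of $k$ is not $x$-strong. Given the state, $J$ is independent of $A^k_{t_0}$. For small $\varepsilon$ it follows that
\[
\PP_\theta(F,\ |J|\le m/2)\le(2\sqrt\varepsilon)^me_{t_0}\le z^{Nm}e_{t_0}.
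\]
The record of $k$ at time $t_0+m$ determines both $F$ and $J$. So \eqref{eq:believe} gives
\[
\PP_\theta(F,\ |J|>m/2)\le\PP_x(F,\ |J|>m/2).
\]

In any network, the likelihood of a record of $k$ is a product of three factors:
\begin{itemize}
\item the likelihood of her signals;
\item the probability that her strategy selects the listed actions, which does not depend on the state;
\item a factor that depends only on the state and the listed actions.
\end{itemize}
Take a record in $F$. Replace the signals in the rounds of $J$ by arbitrary $x$-strong signals, and keep all listed actions. The third factor is unchanged. From the first replaced round on, \eqref{eq:believe} and Lemma~\ref{lem:signals}(c) show that the new posterior satisfies $\sum_{\theta'\ne x}\pi_{\theta'}\le\pi_x/(2\Gamma)$. By Lemma~\ref{lem:myopic}(a), applied round by round, she plays $a_x$ with probability one in all those rounds. So the second factor does not decrease.

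Summing over records, for each fixed set $J_0$,
\[
\PP_x(F,\ J=J_0)\le\Big(\frac p{1-p}\Big)^{|J_0|}\PP_x(F,\ J=\emptyset).
\]
For $p\le1/32$ we conclude that
\[
\PP_x(F,\ |J|>m/2)\le2^m(2p)^{m/2}\,\PP_x(F)\le2^{-m}\PP_x(F).
\]
Finally $\PP_x(F)\le e_r$, because on $F$ agent $j$ is wrong in round $r$ if the state is $x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:abstain}}

\begin{proof}
Put $\tau=\rho^{\min\{N,n\}}$, so that $z^N<\tau$. It suffices to show that $e_t/\tau^t$ is bounded. By Lemma~\ref{lem:informed} and independence, for any times $t_1,\dots,t_n\ge t$,
\begin{equation}\label{eq:allwrong}
\PP_\theta(A^i_{t_i}\ne a_\theta\text{ for all }i)\le(1+3n\Gamma)\,\tau^t .
\end{equation}

Suppose $e_t/\tau^t$ is unbounded. Let $T$ range over the times at which it reaches a new maximum. Then
\begin{equation}\label{eq:record}
e_{T-v}\le\tau^{-v}e_T\quad(0\le v<T),\qquad \tau^T/e_T\to0 .
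\end{equation}
We call round $T-v$ \emph{lag $v$}. A family of events $F(T,W)$ is \emph{negligible} under $\theta$ if
\[
\lim_{W\to\infty}\limsup_{T\to\infty}\PP_\theta(F(T,W))/e_T=0 .
\]
Finite unions of negligible families are negligible. Let $D^k_x[v,W]$ be the event that $k$ plays $a_x$ at all lags from $v$ to $W$. Let $X^j_x[v]$ be the event that $j$ does not play $a_x$ at lag $v$.

\textbf{Step 1: a lasting mistake is shared by all.}
Let $x\ne\theta$. Suppose a chain of $d\ge1$ observations leads from $k$ to $j$, and fix lags $v$ and $v'\ge v+d$. We claim that $D^k_x[v,W]\cap X^j_x[v']$ is negligible under $\theta$.

For $d=1$, Lemma~\ref{lem:disagree} and \eqref{eq:record} bound its probability, divided by $e_T$, by
\[
z^{N(W-v)}\tau^{-W}+2^{-(W-v)}\tau^{-v'}.
\]
This tends to $0$ as $W\to\infty$. For $d>1$, let $k'$ be the agent just before $j$ in the chain. For any $W'\ge v'$, the event is contained in
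\begin{multline*}
\big(D^{k'}_x[v'-1,W']\cap X^j_x[v']\big)\\
\cup\bigcup_{l=v'-1}^{W'}\big(D^k_x[v,W]\cap X^{k'}_x[l]\big).
\end{multline*}
Let $W\to\infty$ and use induction on $d$ for the union. Then let $W'\to\infty$ and use the case $d=1$ for the first term. This proves the claim.

Thus, outside a negligible family, $D^k_x[v,W]$ implies that all agents play $a_x$ at lag $v+n$. By \eqref{eq:allwrong} and \eqref{eq:record}, $D^k_x[v,W]$ is itself negligible under every $\theta\ne x$.

\textbf{Step 2: a lasting correct action is followed.}
We claim that $X^i_\theta[v]\cap D^j_\theta[0,W]$ is negligible under $\theta$, for all $i$, $j$ and $v$.

If $i$ observes $i'$, then $X^i_\theta[v]\cap D^{i'}_\theta[v+1,W]$ is determined by her record at lag $v$. Lemma~\ref{lem:myopic}(a) bounds its probability under $\theta$ by
\[
\Gamma\sum_{\theta'\ne\theta}\PP_{\theta'}(D^{i'}_\theta[v+1,W]).
\]
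By Step~1, this event is negligible.

Now use induction on the distance from $i$ to $j$. The case $i=j$ is trivial. Otherwise let $i'$ be a neighbor of $i$ who is closer to $j$. For $W'>v$, the event in the claim is contained in
\begin{multline*}
\big(X^i_\theta[v]\cap D^{i'}_\theta[v+1,W']\big)\\
\cup\bigcup_{l=v+1}^{W'}\big(X^{i'}_\theta[l]\cap D^j_\theta[0,W]\big).
\end{multline*}
Letting $W\to\infty$ and then $W'\to\infty$ proves the claim.

\textbf{Step 3: contradiction.}
If none of the events $D^j_\theta[0,W]$ occurs, then each agent is wrong at some lag between $0$ and $W$. By \eqref{eq:allwrong}, this has probability at most $(W+1)^n(1+3n\Gamma)\tau^{T-W}$, which is $o(e_T)$ for fixed $W$. Combining this with Step~2 at $v=0$ gives $\PP_\theta(A^i_T\ne a_\theta)/e_T\to0$ for all $i$ and $\theta$. These $4n$ ratios sum to $1$, a contradiction.
\end{proof}

\end{document}
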